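# Exact Radius and Minimax Rates of Kernel-Norm Confidence Regions for Band-Limited Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csáji and Horváth proved that their Minimum-Norm Confidence Envelope (MiNCE) regions shrink almost surely, in the kernel norm, to a band-limited target $f_*$. They assume that the input density $h_*$ is known and that $f_*^2\le\varrho h_*$. We determine how fast such regions can shrink, and what knowing $h_*$ is worth. For noise-free outputs, we give a norm bound that does not use $h_*$ and keeps both finite-sample coverage and strong consistency. If the inputs in $\mathbb R^d$ have a finite $d$-th moment, the resulting radius is almost surely $(1+o(1))\sqrt{\varrho\ln(1/\alpha)/n}$, where $\alpha$ is the risk probability. No method valid for all input densities has a smaller constant, whereas the original radius is at least of order $n^{-1/4}$. For noisy outputs, we remove the assumption that shrinking confidence ellipsoids are available, and attain the minimax kernel-norm rate without logarithmic factors. In that case, knowing $h_*$ does not improve the rate.

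## I. Introduction

A regression estimate can support a robust decision only if it comes with a guaranteed error bound. For band-limited signals, a bound on the *energy* of the error is especially useful, since it controls all function values and all smoothed spectra at once.

Csáji and Horváth [2] built nonasymptotic regions of this kind from minimum-norm interpolation and a Monte Carlo bound for the energy of the target. They refined the norm bounds in [3], and Gamboa and Roustant [4] treated Sobolev spaces. The closest work to ours is [1], whose main theorems establish *strong consistency in the kernel norm*. These theorems need a known input density and give no rate; both points are left open in [1]. The noisy theorem also assumes confidence ellipsoids that shrink in the metric of the inverse Gram matrix. In related directions, relevant sampling [5] treats functions concentrated on a given cube, and [6] builds confidence balls for binary regression under rough designs that are bounded above and below.

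Our contributions are the following.

1. *Exact radius.* Without noise, a new norm bound makes MiNCE valid and strongly consistent for every input density. Under a moment condition, its radius is asymptotically $\sqrt{\varrho\ln(1/\alpha)/n}$ (Theorem 2), and this constant is optimal (Theorem 3).
2. *The value of knowing the density.* For Student-$t$ inputs with $\nu$ degrees of freedom, knowing the density improves the optimal noise-free rate if and only if $\nu>d$ (Corollary 1).
3. *Minimax rates under noise.* For symmetric or input-independent noises of unknown law, we construct strongly consistent regions without assuming that ellipsoids are available (Theorem 6). Their kernel-norm rates match a lower bound that holds even for a known density and Gaussian noise (Theorem 7).

We also obtain much thinner tubes for smoothed spectra (Corollary 2).

## II. Kernels and Band-Limited Functions

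### A. Paley–Wiener Spaces

Let $\mathcal H$ consist of the real, continuous functions in $\mathcal L^2(\mathbb R^d)$ whose unitary Fourier transform vanishes outside $\prod_l[-\eta_l,\eta_l]$. With the $\mathcal L^2$ norm $\|\cdot\|$, it has the reproducing kernel
$$k(x,x')=\prod_{l=1}^d\frac{\sin(\eta_l(x_l-x'_l))}{\pi(x_l-x'_l)}.$$
Put $\zeta\doteq k(x,x)$ and $\bar\eta\doteq\sum_l\eta_l$. Then $\|f\|_\infty\le\sqrt\zeta\,\|f\|$ on $\mathcal H$. We write $|x|$ for the maximum norm of a vector, $W_R\doteq[-R,R]^d$, and $\|f\|_A^2\doteq\int_Af^2$.

### B. Minimum-Norm Interpolation

For distinct inputs $\{x_i\}_{i\in I}$, let $K_I$ be the Gram matrix, which is invertible, and let $k_I(x)\doteq(k(x,x_i))_{i\in I}$. The *power function* is
$$s_I(x)\doteq\big(\zeta-k_I(x)^{\rm T}K_I^{-1}k_I(x)\big)^{1/2}=\max\{g(x):\ g\in\mathcal H,\ \|g\|\le1,\ g(x_i)=0\ \ \forall i\in I\}.\tag{1}$$
It tends to $\sqrt\zeta$ as $|x|\to\infty$. The minimum-norm interpolant $\hat f_n$ of $f_*(x_1),\dots,f_*(x_n)$ is the orthogonal projection of $f_*$ onto the span of $\{k(\cdot,x_i)\}_{i\le n}$.

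## III. Nonparametric Confidence Regions

### A. Data Generation and Objectives

We observe $(x_i,y_i)$ for $i\in[n]\doteq\{1,\dots,n\}$, where $n\ge2$, $y_i=f_*(x_i)+\varepsilon_i$ and $\mathbb E[\varepsilon_i\mid x_i]=0$. Let $P$ be the input law and $T(R)\doteq P(W_R^c)$. The errors of a region $\mathcal D\subseteq\mathcal H$ are
$$\Delta(\mathcal D)\doteq\sup_{f\in\mathcal D}\|f-f_*\|,\qquad \Delta_\infty(\mathcal D)\doteq\sup_{f\in\mathcal D}\|f-f_*\|_\infty\le\sqrt\zeta\,\Delta(\mathcal D).$$
The second is the uniform error of the band enveloping $\mathcal D$. Theorems 3 and 5 of [1] state that $\Delta\to0$ almost surely (a.s.) for the MiNCE regions. Competing constructions may be randomized, and are assumed to be jointly measurable.

### B. Main Assumptions

**A1.** *The pairs $(x_i,y_i)$ are i.i.d., and $\mathbb E\,\varepsilon_1^2<\infty$.*

**A2.** *The input law has a density $h_*$, which is not known.*

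**A3.** *For known $\{\eta_l\}$ and $\varrho>0$, we have $f_*\in\mathcal F(h_*)\doteq\{f\in\mathcal H:f^2\le\varrho h_*\}$.*

Assumptions A1 and A3 come from [1], where $h_*$ must also be known and positive.

Two classes of densities appear in the optimality statements. We call $h_*$ *regular* if, for some $C_0,a_0>0$,
$$h_*(x)\le C_0(1+|x-x'|)^{a_0}h_*(x')\quad\text{for all }x,x'.$$
It has *tail index* $\nu>0$ if $h_*(x)\asymp(1+|x|)^{-d-\nu}$, as the Student-$t_\nu$ density does. Such densities are regular.

### C. Overview of the Construction

The method of [1] estimates the total energy of $f_*$, and so inherits a Monte Carlo error. We bound only the energy *outside* a set $A$ on which the data control the function. By A3,
$$\|f_*\|^2\le\varrho,\qquad\|f_*\|_{A^c}^2\le\varrho\,P(A^c).\tag{2}$$
As for the tolerance regions of Wilks [7], $P(A^c)$ can be bounded by counting inputs. We use the Clopper–Pearson limit [8]
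$$b(m,r,\gamma)\doteq\sup\{p\in[0,1]:\mathbb P(\mathrm{Bin}(m,p)\le r)\ge\gamma\}.$$
If $N\sim\mathrm{Bin}(m,p)$, then $\mathbb P(p>b(m,N,\gamma))\le\gamma$. Moreover,
$$b(m,0,\gamma)=1-\gamma^{1/m},\qquad b(m,r,\gamma)\le\frac{2(r+\ln(1/\gamma))}{m},\tag{3}$$
the latter because $\mathbb P(\mathrm{Bin}(m,p)\le r)\le2^r(1-p/2)^m$. Throughout, $\ell\doteq\lfloor n/2\rfloor\ge n/3$, and $\alpha,\beta\in(0,1)$ are risk probabilities.

## IV. Outputs without Measurement Noises

In this section $y_i=f_*(x_i)$ for all $i$.

### A. Norm Bounds and Abstract Regions

The values $|x_i|$ are a.s. distinct. Call the $n-\ell$ inputs closest to the origin *inner*, and let $I$ be their index set. Define
$$S_n\doteq\max_{i\in I}|x_i|,\qquad\Theta_n(R)\doteq\int_{W_R}s_I^2(x)\,dx.$$

**Lemma 1.** *Under A1–A3, for every $R\ge0$,*
$$\|f_*-\hat f_n\|\le\sqrt{\varrho\,\Theta_n(R)}+\sqrt{\varrho\,T(R)}.$$

*Proof.* The function $g=f_*-\hat f_n$ vanishes at all inputs and is orthogonal to $\hat f_n$. Hence
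$$\|g\|^2=\langle g,f_*\rangle\le\|g\|_{W_R}\|f_*\|+\|g\|\,\|f_*\|_{W_R^c}.$$
By (1), $\|g\|_{W_R}\le\sqrt{\Theta_n(R)}\,\|g\|$. Now apply (2). $\square$

Let $R_n\doteq\max\{R:\Theta_n(R)\le n^{-2}\}$, and let $N$ be the number of inputs outside $W_{R_n}$. Set
$$u_n\doteq\begin{cases}b(n,\ell,\alpha/n)\;b(\ell,N,\alpha-\alpha/n),&R_n\ge S_n,\\1,&R_n<S_n,\end{cases}\qquad r_n\doteq\sqrt\varrho\,\Big(\frac1n+\sqrt{u_n}\Big).\tag{4}$$
Our region is the MiNCE region with a new norm bound:
$$\mathcal C_n\doteq\big\{f\in\mathcal H:\ f(x_i)=y_i\ \ \forall i\in[n],\ \ \|f\|^2\le\|\hat f_n\|^2+r_n^2\big\}.$$

### B. Confidence Bands and Interval Endpoints

By orthogonality, $\mathcal C_n$ consists of the functions $\hat f_n+g$, where $g$ vanishes at the inputs and $\|g\|\le r_n$. Thus it is never empty, and its band is $\hat f_n(x)\pm r_ns_{[n]}(x)$. As $\sup s_{[n]}=\sqrt\zeta$,
$$r_n\le\Delta_\infty(\mathcal C_n)/\sqrt\zeta\le\Delta(\mathcal C_n)\le r_n+\|f_*-\hat f_n\|.\tag{5}$$

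**Theorem 1.** *Under A1–A3, $\mathbb P(f_*\in\mathcal C_n)\ge1-\alpha$ for every $n\ge2$.*

*Proof.* By Lemma 1, it suffices to show that $\mathbb P(T(R_n)>u_n)\le\alpha$.

The variables $T(|x_i|)$ are i.i.d. uniform, and $T(S_n)$ is the $(\ell+1)$-th smallest. Hence $\mathbb P(T(S_n)>p)=\mathbb P(\mathrm{Bin}(n,p)\le\ell)$, so $T(S_n)>b(n,\ell,\alpha/n)$ has probability $\alpha/n$.

Now condition on $I$ and on the inner inputs, which determine $S_n$ and $R_n$. The other $\ell$ inputs are then i.i.d. with law $P(\,\cdot\mid W_{S_n}^c)$. If $R_n\ge S_n$, then $N\sim\mathrm{Bin}(\ell,T(R_n)/T(S_n))$. This ratio therefore exceeds $b(\ell,N,\alpha-\alpha/n)$ with probability at most $\alpha-\alpha/n$. A union bound finishes the proof. $\square$

### C. Strong Consistency and the Exact Radius

Exact samples control an entire function far outside the sampled window. This principle is familiar from analytic extrapolation [9], [10]. We need the following version for arbitrary input densities.

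**Lemma 2.** *Under A1 and A2, there are $c>0$ and $n_1$, depending only on $h_*$ and $\{\eta_l\}$, such that for $n\ge n_1$, with probability at least $1-e^{-cn}$,*
$$S_n\le cn^{1/d}\qquad\text{and}\qquad\Theta_n(cn^{1/d})\le\exp(-cn^{1/d})\le n^{-2}.\tag{6}$$

The proof is in Appendix A. The construction itself does not use $c$ or $n_1$. We can now state the main result.

**Theorem 2.** *Assume A1–A3 and noise-free outputs.*

*(a) $\Delta(\mathcal C_n)\to0$ a.s.*

*(b) For all $n$ above a threshold that depends only on $h_*$ and $\{\eta_l\}$,*
$$\mathbb E\,\Delta^2(\mathcal C_n)\le21\varrho\Big(T(cn^{1/d})+\frac{\ln(2/\alpha)}n\Big).$$

*(c) If $\mathbb E|x_1|^d<\infty$, then*
$$\sqrt n\,\Delta(\mathcal C_n)\xrightarrow{\rm a.s.}\sqrt{\varrho\ln(1/\alpha)},\qquad\sqrt n\,\Delta_\infty(\mathcal C_n)\xrightarrow{\rm a.s.}\sqrt{\zeta\varrho\ln(1/\alpha)}.$$

*Proof.* Let $t_n\doteq T(cn^{1/d})$ and $N'\doteq\#\{i\le n:|x_i|>cn^{1/d}\}$. On the event (6), we have $R_n\ge cn^{1/d}\ge S_n$, so $N\le N'$. Then Lemma 1 and (3) give
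$$\|f_*-\hat f_n\|\le\sqrt\varrho\,\Big(\frac1n+\sqrt{t_n}\Big),\qquad u_n\le\frac{6(N'+\ln(2/\alpha))}n.\tag{7}$$
By the Borel–Cantelli lemma, (6) holds a.s. for all large $n$.

(a) For each fixed $R$, the strong law gives $\limsup N'/n\le T(R)$ a.s. Hence $N'/n\to0$ a.s., and the claim follows from (5) and (7).

(b) On (6), we have $\Delta^2(\mathcal C_n)\le3\varrho(4n^{-2}+u_n+t_n)$. Off this event, $\Delta^2(\mathcal C_n)\le9\varrho$. Since $\mathbb EN'=nt_n$,
$$\mathbb E\,\Delta^2(\mathcal C_n)\le\varrho\big(21t_n+18\ln(2/\alpha)/n+12n^{-2}+9e^{-cn}\big).$$
For large $n$, the last two terms in the bracket sum to at most $3\ln 2/n$.

(c) The moment condition implies $nt_n\to0$ and $\max_{i\le n}|x_i|=o(n^{1/d})$ a.s. Thus, a.s., $\|f_*-\hat f_n\|=o(n^{-1/2})$ and eventually $N=0$. Hoeffding's inequality gives $b(n,\ell,\alpha/n)\to1/2$. By (3), eventually
$$nu_n=b(n,\ell,\alpha/n)\cdot n\big(1-(\alpha-\alpha/n)^{1/\ell}\big)\longrightarrow\tfrac12\cdot2\ln(1/\alpha).$$
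Both limits now follow from (4) and (5). $\square$

**Remark 1.** The norm bound of [1] is $\kappa_n=\frac1n\sum_iy_i^2/h_*(x_i)+\varrho\sqrt{\ln(1/\alpha)/(2n)}$. By Hoeffding's inequality, with probability at least $1-\alpha^{1/4}$, the squared radius of that region satisfies
$$\kappa_n-\|\hat f_n\|^2\ge\kappa_n-\|f_*\|^2\ge\frac\varrho2\sqrt{\frac{\ln(1/\alpha)}{2n}}.$$
So the original region cannot shrink faster than $n^{-1/4}$, although it uses $h_*$.

### D. Optimality

Call a construction *universal* if it has coverage at least $1-\alpha$ for every $n$ and every pair $(f_*,h_*)$ satisfying A2 and A3. No such construction improves the constants of Theorem 2(c), even at a single regular density.

**Theorem 3.** *Let $\{\mathcal D_n\}$ be universal and $h_*$ regular. For each $f_*$ in a dense subset of $\mathcal F(h_*)$, there is $\bar p>0$ such that, for all $n$ and all $p\in(0,\bar p]$,*
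$$\mathbb P\big(\Delta^2(\mathcal D_n)<\varrho p\big)\le\mathbb P\big(\Delta_\infty^2(\mathcal D_n)<\zeta\varrho p\big)\le\alpha(1-p)^{-n}.\tag{8}$$
*In particular, for $0<t<\ln(1/\alpha)$,*
$$\limsup_{n\to\infty}\mathbb P\big(n\Delta^2(\mathcal D_n)<\varrho t\big)\le\alpha e^t<1.\tag{9}$$

The proof is in Appendix C. It moves a small probability mass far away, as Bahadur and Savage did [11]. The additional difficulty is that a remote band-limited perturbation changes *every* exact observation, and these changes have to be hidden.

**Remark 2.** Bound (9) is attained for all $t$ at once by randomizing (4). Let $U$ be an independent uniform variable and $\gamma=\alpha-\alpha/n$. When $N=0$, replace $b(\ell,0,\gamma)$ by $(1-(\gamma/U)^{1/\ell})_+$. The binomial bound can then fail only if $F(N-1)+U(F(N)-F(N-1))<\gamma$, where $F$ is the conditional distribution function of $N$. The left side is uniform, so Theorem 1 still holds. Under the moment condition, the proof of Theorem 2(c) gives $n\Delta^2/\varrho\to(\ln(U/\alpha))_+$, which is below $t$ with probability $\alpha e^t$.

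The next bound applies even when $h_*$ is known. It covers every region that contains a point estimate $\tilde f_n$, since then $\Delta\ge\|\tilde f_n-f_*\|$.

**Theorem 4.** *If $h_*$ has tail index $\nu$, there is $c'>0$ such that, for every $n$ and every estimator $\tilde f_n$,*
$$\sup_{f_*\in\mathcal F(h_*)}\mathbb E\|\tilde f_n-f_*\|^2\ge c'n^{-\nu/d}.$$

The proof is in Appendix B. It follows that the $d$-th moment in Theorem 2(c) cannot be replaced by any lower moment.

**Corollary 1.** *Let $h_*$ have tail index $\nu$, and consider regions that contain a point estimate. The optimal order of $\sup_{f_*\in\mathcal F(h_*)}\mathbb E\Delta^2$ is $n^{-\min\{1,\nu/d\}}$ for universal constructions, and $\mathcal C_n$ attains it. It is $n^{-\nu/d}$ if coverage is required only under $h_*$.*

*Proof.* The lower bounds follow from Theorems 3 and 4, and the first upper bound from Theorem 2(b). If $h_*$ is known, replace $r_n$ by the infimum over $R$ of the bound in Lemma 1. This radius always gives coverage and is at most $\sqrt\varrho$. On (6), it is $O(n^{-\nu/(2d)})$. $\square$

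## V. Outputs with Measurement Noise

**Remark 3.** Theorem 2 already removes the known density from [1, Theorem 5]. That theorem assumes an ellipsoid $\mathcal E$ containing $z_*=(f_*(x_i))_{i\le n_0}$ with probability at least $1-\beta$, where $n_0\to\infty$ and
$$\sup_{z\in\mathcal E}\,(z-z_*)^{\rm T}K_{[n_0]}^{-1}(z-z_*)\xrightarrow{\rm a.s.}0.$$
Since $r_{n_0}$ depends only on the inputs, the region $\mathcal C_{n_0}(z)$ built from outputs $z$ is a translate of $\mathcal C_{n_0}(z_*)$. The squared norm of the translation is the quadratic form above. Hence $\bigcup_{z\in\mathcal E}\mathcal C_{n_0}(z)$ has coverage $1-\alpha-\beta$ and is strongly consistent.

We now dispense with the ellipsoids for the two noise models highlighted in [1]. Only one of the following is needed, and no bound on the variance has to be known.

**A4.** *Given $x_i$, the noise $\varepsilon_i$ is symmetric about zero.*

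**A5.** *The noise $\varepsilon_i$ is independent of $x_i$, and $h_*$ is positive.*

### A. Abstract Regions from Noisy Outputs

Let $\delta\doteq1/(5\bar\eta)$. Partition $\mathbb R^d$ into cells $Q_j\doteq\delta j+[-\delta/2,\delta/2)^d$, $j\in\mathbb Z^d$, of volume $v\doteq\delta^d$ and mass $p_j\doteq P(Q_j)$. Let $M_j$ be the number of the first $n-\ell$ inputs that fall in $Q_j$, and $N_j$ the number of all inputs there. Define
$$J\doteq\{j:M_j\ge\sqrt n\},\qquad A\doteq\bigcup_{j\in J}Q_j,\qquad H_n\doteq\sum_{j\in J}\frac1{N_j}.$$
For a candidate $f$, let $e_i\doteq y_i-f(x_i)$. Write $\bar e_j$ for the average residual in $Q_j$, and $\bar e$ for the overall average.

Under A4, set $A_0\doteq A$, $\lambda\doteq2\ln(2/\beta)$, and
$$G(f)\doteq\|f\|^2_{A_0^c}+v\sum_{j\in J}\bar e_j^{\,2},\qquad V(f)\doteq v\sum_{j\in J}\frac1{N_j^2}\sum_{x_i\in Q_j}e_i^2.$$
Under A5, let $J_0$ index the $\lfloor|J|/2\rfloor$ cells with the largest $M_j$, with ties broken in a fixed order, and let $A_0$ be their union. Set $\lambda\doteq1/\beta$ and
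$$G(f)\doteq\|f\|^2_{A_0^c}+v\sum_{j\in J}(\bar e_j-\bar e)^2,\qquad V(f)\doteq\frac{vH_n}{n-1}\sum_{i=1}^n(e_i-\bar e)^2.$$
In both cases, let $\tilde u_n\doteq b(\ell,\#\{i>n-\ell:x_i\notin A_0\},\alpha)$, $\Lambda\doteq G-\lambda V$ and $\mathcal K\doteq\{f\in\mathcal H:\|f\|^2\le\varrho\}$. The region is
$$\mathcal D_n\doteq\big\{f\in\mathcal K:\ \Lambda(f)\le\max\{\varrho\tilde u_n,\ \min\nolimits_{\mathcal K}\Lambda\}\big\}.$$
The minimum exists because $\Lambda$ is weakly lower semicontinuous and $\mathcal K$ is weakly compact. So $\mathcal D_n$ is nonempty. The idea of calibrating a candidate by its own residuals comes from Sign-Perturbed Sums [12] and its kernel version [13].

**Theorem 5.** *Under A1–A3 and either A4 or A5, $\mathbb P(f_*\in\mathcal D_n)\ge1-\alpha-\beta$ for every $n\ge2$.*

*Proof.* The last $\ell$ inputs are independent of $A_0$. By (2), $f_*\in\mathcal K$, and $\|f_*\|^2_{A_0^c}\le\varrho\tilde u_n$ with probability at least $1-\alpha$. It remains to show that the residual term of $G(f_*)$ exceeds $\lambda V(f_*)$ with probability at most $\beta$.

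Under A4, condition on the inputs and on $\{|\varepsilon_i|\}$. The residual term is then $\|\sum_i\xi_iz_i\|_2^2$, with independent uniform signs $\xi_i$ and fixed Euclidean vectors satisfying $\sum_i\|z_i\|_2^2=V(f_*)$. The claim follows from the inequality [14, Theorem 3.5]
$$\mathbb P\Big(\Big\|\sum_i\xi_iz_i\Big\|_2^2>\lambda\sum_i\|z_i\|_2^2\Big)\le2e^{-\lambda/2}.$$

Under A5, condition on the inputs and on the unordered noise values, whose sample variance we denote by $\hat\sigma^2$. Each cell receives a sample without replacement, so $(\bar\varepsilon_j-\bar\varepsilon)^2$ has conditional mean $(1/N_j-1/n)\hat\sigma^2$. The residual term thus has conditional mean at most $V(f_*)$, and Markov's inequality applies. $\square$

### B. Strong Consistency and Minimax Rates

The cells do not shrink with $n$, yet they cause no bias. The discretization error is a fixed fraction of $\|f-f_*\|$, so it can be absorbed.

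**Lemma 3.** *Assume A1–A3. Suppose that $n\ge400\lambda^2$ under A4, or that $512\,v\zeta H_n\le\beta$ under A5. Then*
$$\Delta^2(\mathcal D_n)\le256\big(G(f_*)+\lambda V(f_*)+\varrho\tilde u_n\big).$$

The proof is in Appendix D. The rate is governed by
$$\Psi_n\doteq\sum_{j:\,p_j>0}\min\Big\{p_j,\frac1{np_j}\Big\}.$$
Each term lies between $p_j/n$ and $p_j$. Hence $\Psi_n\ge1/n$, and $\Psi_n\to0$ by dominated convergence. For regular densities, $\Psi_n\asymp\int\min\{h_*,1/(nh_*)\}$. For tail index $\nu$, splitting this integral at $|x|=n^{1/(2d+2\nu)}$ gives $\Psi_n\asymp n^{-\nu/(2d+2\nu)}$.

**Theorem 6.** *Assume A1–A3.*

*(a) Under either A4 or A5, $\Delta(\mathcal D_n)\to0$ a.s.*

*(b) Under A4, if $\mathbb E[\varepsilon_1^2\mid x_1]\le\sigma^2$ and $n\ge400\lambda^2$, then, with an absolute constant $C$,*
$$\mathbb E\,\Delta^2(\mathcal D_n)\le C\big(\varrho\ln(2/\alpha)+v\sigma^2\ln(2/\beta)\big)\Psi_n.$$

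*(c) Under A5, if $h_*$ has a tail index, then $\mathbb E\,\Delta^2(\mathcal D_n)=O(\Psi_n)$, uniformly in $f_*\in\mathcal F(h_*)$.*

The proof is in Appendix E. These rates cannot be improved, even by a point estimator that knows the laws of the inputs and of the noises.

**Theorem 7.** *Let $h_*$ be regular, and let the noises be $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and independent of the inputs. There is $c'>0$ such that, for every $n$ and every estimator $\tilde f_n$,*
$$\sup_{f_*\in\mathcal F(h_*)}\mathbb E\|\tilde f_n-f_*\|^2\ge c'\,\Psi_n.$$

The proof is in Appendix B.

## VI. Robust Spectral Estimation

Let $\phi\in\mathcal L^2$ be a compactly supported window with inverse Fourier transform $w$. Convolving the Fourier transform of $f$ with $\phi$ gives the smoothed spectrum
$$(\mathcal S_\phi f)(\omega)=\int f(x)\,w(x)\,e^{-\mathrm i\langle\omega,x\rangle}dx.$$
For noise-free outputs, the tube of [1] has radius $\|\phi\|_2$ times the radius discussed in Remark 1. Besides using $r_n$, we can exploit that the interpolation error is concentrated where $w$ is small.

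**Corollary 2.** *Assume A1–A3 and noise-free outputs. With probability at least $1-\alpha$,*
$$\sup_\omega\big|(\mathcal S_\phi f_*)(\omega)-(\mathcal S_\phi\hat f_n)(\omega)\big|\le\tilde r_n\doteq r_n\inf_{R\ge0}\Big(\sqrt{\Theta_n(R)}\,\|\phi\|_2+\|w\|_{W_R^c}\Big),$$
*and $\tilde r_n\to0$ a.s. If $d=1$, $\phi$ is triangular and $T(R)=O(1/R)$, then $\tilde r_n=O_{\mathbb P}(n^{-2})$.*

*Proof.* If $f_*\in\mathcal C_n$, then $g=f_*-\hat f_n$ has norm at most $r_n$. Splitting $\int|gw|$ over $W_R$ and its complement, as in Lemma 1, gives the bound. Taking $R=0$ shows that $\tilde r_n\le r_n\|\phi\|_2\to0$ a.s. For a triangular window, $w(x)=O(x^{-2})$, so the infimum is $O(n^{-3/2})$ on (6). Finally, $r_n=O_{\mathbb P}(n^{-1/2})$ by (5) and Theorem 2(b). $\square$

## VII. Conclusions

We have replaced the consistency statements of [1] by sharp rates, attained without the input density. Table I lists them for Student-$t_\nu$ inputs.

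**Table I. Optimal order of the worst-case mean squared error $\mathbb E\Delta^2$.**

| | Density known | Density unknown |
|---|---|---|
| Noise-free | $n^{-\nu/d}$ | $n^{-\min\{1,\nu/d\}}$ |
| Gaussian noise | $n^{-\nu/(2d+2\nu)}$ | $n^{-\nu/(2d+2\nu)}$ |

For the univariate Cauchy inputs used in [1], the noise-free radius improves from order $n^{-1/4}$ to $n^{-1/2}$. The radius of the tube for the triangularly smoothed spectrum improves from order $n^{-1/4}$ to $O_{\mathbb P}(n^{-2})$.

The noise-free rates rest on analytic continuation, so they presuppose exact outputs and exact arithmetic. The noisy regions are optimal only up to constant factors, and we have not studied their numerical computation. Their exact constant remains open.

## Appendix A: Proof of Lemma 2

Choose $R_0,R_1$ with $T(R_0)=3/4$ and $T(R_1)=1/4$, and let $B\doteq W_{R_0}$. By Hoeffding's inequality, with probability at least $1-2e^{-n/8}$, we have $S_n\le R_1$ and at most $n/2$ inputs lie in $B$. All inputs in $B$ are then inner.

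*Polynomials.* The sets $\{x\in B:q(x)>0\}$, with $q$ a real polynomial of degree less than $m$, form a class of VC dimension at most $m^d$. For a class of VC dimension at most $D\le n$, the empirical measure deviates from $P$ by more than $t$ on some member with probability at most $8(en/D)^De^{-nt^2/32}$; see [15, Chs. 12–13] for both facts. Take $t=1/16$ and $m\doteq\lfloor(c_1n)^{1/d}\rfloor$, where $c_1\in(0,1)$ satisfies $c_1\ln(e/c_1)\le2^{-14}$. Then, with probability at least $1-8\exp(-2^{-14}n)$, every member containing no input has mass at most $1/16$. We work on the intersection of these events.

Suppose that $\deg q<m$ and $|q|\le\rho$ at all inputs in $B$. Applying the above to $q-\rho$ and $-q-\rho$ shows that $E\doteq\{x\in B:|q(x)|\le\rho\}$ has mass at least $1/8$. By absolute continuity, $\mathrm{vol}(E)\ge\gamma\,\mathrm{vol}(B)$, where $\gamma\in(0,1]$ depends only on $h_*$. The multivariate Remez inequality [16] for the convex body $B$ states that
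$$\sup_B|q|\le\Big(\frac{4d\,\mathrm{vol}(B)}{\mathrm{vol}(E)}\Big)^m\sup_E|q|.$$
For $R\ge R_0$, Chebyshev's growth bound along lines through the origin gives $\sup_{W_R}|q|\le(2R/R_0)^m\sup_B|q|$. Therefore
$$\sup_{W_R}|q|\le\Big(\frac{8dR}{\gamma R_0}\Big)^m\rho.\tag{10}$$

*Band-limited functions.* Let $g\in\mathcal H$ vanish at the inner inputs, with $\|g\|\le1$. Let $q$ be its Taylor polynomial of degree $m-1$ at the origin. Fourier inversion, the Cauchy–Schwarz inequality and $|e^{\mathrm is}-\sum_{l<m}(\mathrm is)^l/l!|\le|s|^m/m!$ give
$$\sup_{W_R}|g-q|\le\rho(R)\doteq\sqrt\zeta\,(e\bar\eta R/m)^m.$$
In particular, (10) applies with $\rho=\rho(R_0)$, and so
$$\sup_{W_R}|g|\le2\sqrt\zeta\,\Big(\frac{8de\bar\eta R}{\gamma m}\Big)^m,\qquad R\ge R_0.$$
Take $R=\gamma m/(8de^2\bar\eta)$, which exceeds $R_0$ for large $n$. By (1), $\Theta_n(R)\le4\zeta(2R)^de^{-2m}\le e^{-m}$ for large $n$. Since $m\asymp R\asymp n^{1/d}$ and $\Theta_n$ is nondecreasing, the lemma follows by choosing $c$ small and then $n_1$ large. $\square$

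## Appendix B: Proofs of Theorems 4 and 7

We embed a hyperrectangle in $\mathcal F(h_*)$ and average over it. This is a standard device both for noisy data [17] and for randomized recovery from exact data [18].

*The hyperrectangle.* The Meyer scaling function [19] is a real, band-limited Schwartz function with orthonormal integer translates. Taking tensor products and dilating gives a Schwartz function $\psi\in\mathcal H$ and $L>0$ such that the functions $\psi_j\doteq\psi(\cdot-Lj)$, $j\in\mathbb Z^d$, are orthonormal. Let $h_*$ be regular and $h_j\doteq h_*(Lj)$. Regularity and the rapid decay of $\psi$ give $\sum_jh_j<\infty$ and, for some $C_1$,
$$\sum_j\sqrt{h_j}\,|\psi_j(x)|\le C_1\sqrt{h_*(x)},\qquad\int\psi_j^2h_*\le C_1h_j.$$
With $a_j\doteq\sqrt{\varrho h_j}/C_1$, it follows that
$$\xi_\theta\doteq\sum_ja_j\theta_j\psi_j\in\mathcal F(h_*)\qquad\text{for all }\theta\in[-1,1]^{\mathbb Z^d}.\tag{11}$$

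Fix a finite index set $F$, and let $f_*=\xi_\theta$ with $\theta_j=0$ outside $F$. Draw the other coordinates independently from the density $\cos^2(\pi t/2)$ on $[-1,1]$. Their joint density $\chi$, extended by zero, is continuously differentiable. The components of $\nabla\ln\chi(\theta)$ are independent and centered, with variance $\pi^2$.

Let $\tilde\theta_j$ be $\langle\tilde f_n,\psi_j\rangle/a_j$, clipped to $[-1,1]$. By Bessel's inequality, the worst-case risk is at least
$$\sum_{j\in F}a_j^2\,\mathbb E(\tilde\theta_j-\theta_j)^2.\tag{12}$$

*Proof of Theorem 4.* Choose $F$ with $2n$ elements, all satisfying $|j|\le\lceil n^{1/d}\rceil$. Condition on the inputs and on any randomization. The outputs are a linear function of $\theta\in\mathbb R^F$. Let $\Pi$ be the orthogonal projection onto its null space, so that $\mathrm{tr}\,\Pi\ge n$.

Let $z$ be the $j$-th column of $\Pi$. Since $\tilde\theta_j$ is constant on lines parallel to $z$, integration by parts along these lines gives
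$$\mathbb E\big[(\tilde\theta_j-\theta_j)\,z^{\rm T}\nabla\ln\chi(\theta)\big]=z_j=\Pi_{jj}.$$
Also, $\mathbb E(z^{\rm T}\nabla\ln\chi)^2=\pi^2\|z\|_2^2=\pi^2\Pi_{jj}$. By the Cauchy–Schwarz inequality, $\mathbb E(\tilde\theta_j-\theta_j)^2\ge\Pi_{jj}/\pi^2$. Hence (12) is at least $\pi^{-2}n\min_{j\in F}a_j^2\ge c'n^{-\nu/d}$. $\square$

*Proof of Theorem 7.* Given the other coordinates, the Fisher information of the sample about $\theta_j$ is
$$na_j^2\sigma^{-2}\int\psi_j^2h_*\le C_2nh_j^2.$$
The van Trees inequality [20] bounds the Bayes risk from below by the reciprocal of the sum of the sample and prior informations. Thus $\mathbb E(\tilde\theta_j-\theta_j)^2\ge(\pi^2+C_2nh_j^2)^{-1}$. Letting $F\uparrow\mathbb Z^d$ in (12) gives a lower bound of order
$$\sum_j\min\Big\{h_j,\frac1{nh_j}\Big\}\asymp\int\min\Big\{h_*,\frac1{nh_*}\Big\}\asymp\Psi_n,$$
where both comparisons follow from regularity. $\square$

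## Appendix C: Proof of Theorem 3

Fix $f_0\in\mathcal F(h_*)$ and $\bar p\in(0,1/2)$. With $\xi_\theta$ from (11), let
$$f_\theta\doteq(1-2\bar p)f_0+\bar p\,\xi_\theta.$$
Then $f_\theta^2\le(1-\bar p)\varrho h_*$ and $\|f_\theta-f_0\|\le3\bar p\sqrt\varrho$. Let $\mu$ be the product of the uniform laws on $[-1,1]$. As $f_0$ and $\bar p$ are arbitrary, it suffices to prove (8) at $f_*=f_\theta$ for $\mu$-almost every $\theta$. Fix $n$ and $0<p''<p'<p\le\bar p$.

*Step 1: remote alternatives.* For $z\in\mathbb R^d$, let
$$g_z\doteq\sqrt{\varrho p'/\zeta}\;k(\cdot,z),\qquad w_z\doteq\big(2\sqrt{\varrho h_*}\,|g_z|+g_z^2\big)/\varrho.$$
Then $\|g_z\|^2=\varrho p'$ and $\|g_z\|_\infty^2=\zeta\varrho p'$. A convolution of two $\mathcal L^2$ functions vanishes at infinity, so $\int w_z\to p'$ as $|z|\to\infty$. For large $|z|$, the positive density $h_z\doteq(1-p)h_*+p\,w_z/\!\int w_z$ therefore satisfies
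$$(f_\theta+g_z)^2\le\varrho\big((1-p)h_*+w_z\big)\le\varrho h_z\qquad\text{for all }\theta.$$

Let $X$ denote the inputs, drawn from $h_*$, together with any randomization. Write $\mathcal D(X,f)$ for the region built from the values of $f$ at these inputs. Coverage at $(f_\theta+g_z,h_z)$, together with $h_z\ge(1-p)h_*$, gives
$$\mathbb P\big(f_\theta+g_z\notin\mathcal D(X,f_\theta+g_z)\big)\le\alpha(1-p)^{-n}.\tag{13}$$

*Step 2: hiding the change in the outputs.* Fix a set $F$ of $n$ indices. The functions $\psi_j$, $j\in F$, are analytic and linearly independent. Hence $\det(\psi_j(x_i))$ is a nonzero analytic function of the inputs, and it is a.s. nonzero. For such $X$, there is a unique vector $\tau_z$, supported on $F$ and independent of $\theta$, with
$$f_{\theta+\tau_z}(x_i)=f_\theta(x_i)+g_z(x_i),\qquad i\in[n].$$
Since $g_z(x_i)\to0$, we have $\tau_z\to0$ as $|z|\to\infty$. Define
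$$E_X\doteq\Big\{\theta\in[-1,1]^{\mathbb Z^d}:\sup_{f\in\mathcal D(X,f_\theta)}\|f-f_\theta\|_\infty^2<\zeta\varrho p''\Big\}.$$
For large $|z|$, uniformly in $\theta$, we have $\|f_\theta+g_z-f_{\theta+\tau_z}\|_\infty^2>\zeta\varrho p''$. Then $\theta+\tau_z\in E_X$ implies
$$f_\theta+g_z\notin\mathcal D(X,f_{\theta+\tau_z})=\mathcal D(X,f_\theta+g_z).$$

*Step 3: passing to the limit.* Let $\Gamma$ be any measurable set of parameters. Translations are continuous in $\mathcal L^1(\mathbb R^F)$. Applying this to the sections of $E_X$, and then using dominated convergence, gives $\mu(\Gamma\cap(E_X-\tau_z))\to\mu(\Gamma\cap E_X)$. By Step 2, for almost every $X$,
$$\liminf_{|z|\to\infty}\mu\{\theta\in\Gamma:f_\theta+g_z\notin\mathcal D(X,f_\theta+g_z)\}\ge\mu(\Gamma\cap E_X).$$
Integrate (13) over $\Gamma$, and apply Fubini's theorem and Fatou's lemma along a sequence $|z|\to\infty$. This yields
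$$\int_\Gamma\mathbb P(\theta\in E_X)\,d\mu(\theta)\le\alpha(1-p)^{-n}\mu(\Gamma).$$
As $\Gamma$ is arbitrary, $\mathbb P(\theta\in E_X)\le\alpha(1-p)^{-n}$ for $\mu$-almost every $\theta$.

Discard the null sets for all $n$ and all rational $p''<p\le\bar p$. Letting both rationals increase to a given point of $(0,\bar p]$ proves the second inequality in (8). The first follows from $\Delta_\infty\le\sqrt\zeta\,\Delta$, and (9) follows by taking $p=t/n$. $\square$

## Appendix D: Proof of Lemma 3

*Oscillation.* We use the Taylor expansion argument of Duffin and Schaeffer [21]. Let $g\in\mathcal H$, and let $o_j$ be its oscillation on $Q_j$. Since $\delta\eta_l\le\pi$, the sampling theorem gives, for each multi-index $\mathbf m$,
$$v\sum_j|\partial^{\mathbf m}g(\delta j)|^2=\|\partial^{\mathbf m}g\|^2\le\eta^{2\mathbf m}\|g\|^2.$$
Expanding $g$ about the cell centers and using Minkowski's inequality, we get
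$$\Big(v\sum_jo_j^2\Big)^{1/2}\le2\big(e^{\bar\eta\delta/2}-1\big)\|g\|\le\tfrac14\|g\|.$$
On each $Q_j$, $j\in J$, let $\tilde g$ equal the average of $g$ over the inputs in that cell. Then
$$\|g-\tilde g\|_A\le\tfrac14\|g\|,\qquad v\sum_j\sup_{Q_j}g^2\le\tfrac{25}{16}\|g\|^2.\tag{14}$$

Now let $f\in\mathcal D_n$, $g=f-f_*$, $G_*=G(f_*)$ and $V_*=V(f_*)$. Since $\min_{\mathcal K}\Lambda\le G_*$,
$$G(f)\le\lambda V(f)+\varrho\tilde u_n+G_*.\tag{15}$$

*Case A4.* The number $\sqrt{G(f)}$ is the $\mathcal L^2$ norm of the function equal to $f$ on $A^c$ and to $-\bar e_j$ on $Q_j$, $j\in J$. The difference of these functions for $f$ and $f_*$ equals $g$ on $A^c$ and $\tilde g$ on $A$. By (14), its norm is at least $\frac34\|g\|$. Using (14) again, with $N_j\ge\sqrt n$, we obtain
$$\tfrac9{16}\|g\|^2\le2G(f)+2G_*,\qquad V(f)\le2V_*+\frac{25}{8\sqrt n}\|g\|^2.$$
Combining these with (15) and $\sqrt n\ge20\lambda$ gives
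$$\tfrac9{16}\|g\|^2\le4G_*+4\lambda V_*+2\varrho\tilde u_n+\tfrac5{16}\|g\|^2,$$
which implies the claim.

*Case A5.* Let the constant $\bar g$ be the average of $g$ over all inputs. Put $d_1\doteq\|g\|_{A_0^c}$ and $d_2\doteq\|\tilde g-\bar g\|_A$. As above, $d_1^2+d_2^2\le2G(f)+2G_*$. Since $\mathrm{vol}(A_0)\le\mathrm{vol}(A\setminus A_0)$,
$$\|g\|_{A_0}\le\|g-\bar g\|_{A_0}+\|\bar g\|_{A\setminus A_0}\le2\|g-\bar g\|_A+d_1\le2d_2+\tfrac12\|g\|+d_1.$$
Hence $\|g\|\le4(d_1+d_2)$, and so $\|g\|^2\le64(G(f)+G_*)$. Also, $\|g\|_\infty^2\le\zeta\|g\|^2$ gives $V(f)\le2V_*+4v\zeta H_n\|g\|^2$. By (15),
$$\|g\|^2\le128\big(G_*+\lambda V_*+\varrho\tilde u_n\big)+256\,\lambda v\zeta H_n\|g\|^2.$$
The last coefficient is at most $1/2$, which proves the claim. $\square$

## Appendix E: Proof of Theorem 6

We bound the three terms of Lemma 3. By (2), $G(f_*)$ is at most $\varrho P(A_0^c)$ plus its residual term. By (3),
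$$\mathbb E\tilde u_n\le2\,\mathbb EP(A_0^c)+6\ln(1/\alpha)/n.\tag{16}$$

*Cell counts.* Let $M\sim\mathrm{Bin}(n-\ell,p)$. The standard inverse moment bounds give
$$\mathbb E\frac1{M+1}\le\frac2{np},\qquad\mathbb E\frac1{(M+1)(M+2)}\le\frac4{(np)^2}.$$
By the second and Markov's inequality, $\mathbb P(M<\sqrt n)\le24/(np^2)$. On $\{M\ge\sqrt n\}$, we have $1/M\le\min\{M/n,\,2/(M+1)\}$. Summing over the cells,
$$\mathbb EP(A^c)\le24\Psi_n,\qquad\mathbb EH_n\le4\Psi_n.\tag{17}$$

Call a cell *heavy* if $p_j\ge1/(8\sqrt n)$. Let $\Omega_n$ be the event that every cell in $J$ is heavy and every heavy cell has $M_j\ge np_j/4$. With $m=\lceil\sqrt n\rceil$, a cell that is not heavy satisfies
$$\mathbb P(j\in J)\le(enp_j/m)^m\le e\sqrt n\,p_j\,2^{1-m}.$$
There are at most $8\sqrt n$ heavy cells. Applying Chernoff's bound to these,
$$\mathbb P(\Omega_n^c)\le e\sqrt n\,2^{1-\sqrt n}+8\sqrt n\,e^{-\sqrt n/128}.\tag{18}$$
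So $\Omega_n$ holds a.s. for all large $n$. On $\Omega_n$, each $j\in J$ has $1/N_j\le4/(np_j)\le256\,p_j$, whence $H_n\le256\Psi_n$. As $\Psi_n\to0$, Lemma 3 applies on $\Omega_n$ for all large $n$, under either noise model.

*Part (a).* Every cell of positive mass a.s. lies in $A$ for all large $n$. Under A5, it eventually lies in $A_0$ too: at most $4/p_j$ cells have a count of at least $np_j/4$, while $|J|\to\infty$. Comparing $A_0$ with finite unions of cells, and using the strong law and (3), we get $P(A_0^c)\to0$ and $\tilde u_n\to0$ a.s.

Let $Y_{j,n}\doteq\frac1n\sum_{i\le n}\varepsilon_i\mathbb I\{x_i\in Q_j\}$ and $\sigma_j^2\doteq\mathbb E[\varepsilon_1^2\,\mathbb I\{x_1\in Q_j\}]$. On $\Omega_n$,
$$\sum_{j\in J}\bar\varepsilon_j^{\,2}\le16\sum_{j:\,p_j>0}\mathbb I\{64np_j^2\ge1\}\,Y_{j,n}^2/p_j^2.$$
Each summand on the right tends to zero a.s. Moreover, $(Y_{j,n})_n$ is a centered reverse martingale with variance $\sigma_j^2/n$. By Doob's inequality, the supremum over $n$ of the $j$-th summand has mean at most $256\sigma_j^2$. Since $\sum_j\sigma_j^2<\infty$, these suprema are a.s. summable. Dominated convergence gives $\sum_{j\in J}\bar\varepsilon_j^{\,2}\to0$ a.s.

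Also, $|J|\,\bar\varepsilon^2\le\sqrt n\,\bar\varepsilon^2\to0$ a.s., by the law of the iterated logarithm. Thus $G(f_*)\to0$ a.s. in both cases.

Under A5, $V(f_*)=vH_n\hat\sigma^2\to0$ a.s. Under A4, fix a finite set $F$ of cells. Their contribution to $V(f_*)$ tends to zero a.s. As $N_j^2\ge n$ on $J$, the other cells contribute at most $v/n$ times the sum of their squared noises. This bound converges a.s. to $v\sum_{j\notin F}\sigma_j^2$, which can be made arbitrarily small. So $V(f_*)\to0$ a.s., and Lemma 3 gives (a).

*Part (b).* The residual term of $G(f_*)$ has the same mean as $V(f_*)$, and this mean is at most $v\sigma^2\,\mathbb EH_n$. The claim follows from Lemma 3, (16), (17) and $\Psi_n\ge1/n$.

*Part (c).* We always have $\Delta^2(\mathcal D_n)\le4\varrho$. By (18), the event $\Omega_n^c$ therefore contributes $o(1/n)$ to both $\mathbb E\Delta^2(\mathcal D_n)$ and $\mathbb EP(A_0^c)$. By the proof of Theorem 5 and (17), the residual term of $G(f_*)$ has mean at most $\mathbb EV(f_*)=O(\Psi_n)$. In view of (16) and (17), it remains to bound $P(A\setminus A_0)$ on $\Omega_n$.

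Let $\nu$ be the tail index and $L_n\doteq n^{1/(2d+2\nu)}$. On $\Omega_n$, the set $J$ contains all cells with $p_j\ge4/\sqrt n$, and the number of these is of order $L_n^d$. For a small $c_2>0$ and large $n$, the set $F_n\doteq\{j:|j|\le c_2L_n\}$ thus has at most $|J_0|$ elements. Since $J_0$ collects the largest counts,
$$P(A\setminus A_0)\le\frac4n\sum_{j\notin J_0}M_j\le\frac4n\sum_{j\notin F_n}M_j.$$
The right side has mean $O(L_n^{-\nu})=O(\Psi_n)$. None of these bounds depends on $f_*$, so Lemma 3 gives (c). $\square$
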